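# Potential Truncations in Vector-Valued Sobolev Spaces and Strongly Nonlinear Parabolic Problems of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$, and let $V$ be $W_0^{m,p}(\Omega;\mathbb R^N)$ on a bounded open set or $W^{m,p}(\Omega;\mathbb R^N)$ on a bounded Lipschitz domain. We construct Lipschitz functionals on $L^1$ whose Clarke gradients on $V$ consist of bounded truncations $\theta u$, $0\le\theta\le1$, converging to $u$ in $V$. This contains Naniewicz's truncation conjecture for these spaces. It also yields a parabolic Brezis–Browder theorem of every order: if $u\in L^p(V)\cap L^\infty(L^2)$ and $u'+\chi\in L^{p'}(V^*)$, with $\chi$ and $(\chi\cdot u)^-$ integrable, then $u$ is continuous in $L^2$ and satisfies the energy equality. We use this to solve parabolic hemivariational inequalities with a coercive pseudo-monotone principal part of $p$-growth under unilateral growth conditions. For a single equation, the lower order term needs only the sign condition and an integrable bound on each bounded range of $u$.

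**Key words:** Hedberg Truncation, Hemivariational Inequality, Sign Condition, Energy Equality

## 1 Introduction

This paper concerns evolution problems of arbitrary order whose lower order term is restricted on one side only. The model is

$$u_t+A(u)+f(x,t,u)=g,\qquad f(x,t,u)\,u\ge0,\tag{1.1}$$

where $A$ is elliptic of order $2m$. The term $f(x,t,u)$ is merely integrable, so $u$ is not an admissible test function and has to be truncated. For $m=1$ one composes $u$ with a bounded function. For $m\ge2$ and $1<p<n/m$, no nonlinear smooth function acts by composition on $W^{m,p}(\mathbb R^n)$ (Dahlberg [6]).

In the stationary case this obstacle was overcome by Webb [19] and Brezis and Browder [3], who used the nonlocal truncation of Hedberg [7]. Naniewicz [13] carried their method over to nonsmooth functionals of vector-valued functions and to the associated hemivariational inequalities (see also [15, 16]). He assumed the following property of the underlying space $V$.

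**Truncation Hypothesis.** Every $u\in V$ is the limit in $V$ of bounded functions $(1-\varepsilon_k)u+\varepsilon_k\kappa_k\in V$, where $0\le\varepsilon_k\le1$ and $\sup_k\|\kappa_k\|_\infty<\infty$.

Its validity in vector-valued Sobolev spaces was left as a conjecture in [13, Section 4].

Evolution problems require more. Hedberg's truncation can be applied at each time, but nothing identifies its product with $u_t$ as a time derivative. Brezis and Browder [2] solved (1.1) for all $m$ when $f$ is, in addition, comparable to a nondecreasing function of $u$ alone. Landes and Mustonen [11] needed only the sign condition, but took $m=1$. We shall remove both restrictions by constructing a truncation which is a gradient.

Let $m,n,N\ge1$ and $1<p<\infty$. Throughout the paper one of the following cases is assumed:

- **(D)** $\Omega\subset\mathbb R^n$ is any bounded open set and $V=W_0^{m,p}(\Omega;\mathbb R^N)$;
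- **(N)** $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain and $V=W^{m,p}(\Omega;\mathbb R^N)$.

We put $H=L^2(\Omega;\mathbb R^N)$, $Q=\Omega\times(0,T)$ and $(u,v)=\int_\Omega u\cdot v\,dx$. The duality between $V^*$ and $V$ is written $\langle\cdot,\cdot\rangle$. No imbedding of $V$ into $H$ is required. For

$$u\in L^p(0,T;V)\cap L^\infty(0,T;H),\qquad \chi\in L^1(Q;\mathbb R^N),\qquad F\in L^{p'}(0,T;V^*),\tag{1.2}$$

the equation $u'+\chi=F$ means

$$\frac d{dt}(u,v)+(\chi,v)=\langle F,v\rangle\quad\text{in distributions on }(0,T),\qquad\forall v\in V\cap L^\infty.\tag{1.3}$$

The principal part $A:(0,T)\times V\to V^*$ is measurable in $t$ and pseudo-monotone for a.e. $t$. The latter means that if $v_k\rightharpoonup v$ and $\limsup\langle A(t,v_k),v_k-v\rangle\le0$, then $A(t,v_k)\rightharpoonup A(t,v)$ and $\langle A(t,v_k),v_k-v\rangle\to0$. We suppose that for some $c_A>0$ and $\beta_A\in L^1(0,T)$,

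$$\begin{aligned}\|A(t,v)\|_{V^*}^{p'}&\le c_A\|v\|_V^p+\beta_A(t)&&\forall v\in V,\\ \langle A(t,v),v\rangle&\ge c_A^{-1}\|\nabla^mv\|_{L^p}^p-c_A\|v\|_H^2-\beta_A(t)&&\forall v\in V\cap H.\end{aligned}\tag{A}$$

The function $j:Q\times\mathbb R^N\to\mathbb R$ is measurable in $(x,t)$ and locally Lipschitz in the last variable. Its Clarke derivative and gradient in that variable [4] are denoted by $j^0$ and $\partial j$. We use the following relaxed form of the unilateral conditions of [13]:

$$j^0(x,t,\xi;-\xi)\le\beta_0(x,t)+c_0|\xi|^2,\tag{H1}$$

$$j^0(x,t,\xi;\eta-\xi)\le\beta_R(x,t)+c_R|\xi|^\sigma\quad\text{for }|\eta|\le R,\quad R=1,2,\dots\tag{H2}$$

Here $0\le\beta_R\in L^1(Q)$ and $c_R\ge0$ for $R\ge0$, and $1\le\sigma<\max\{2,\,p(n+2m)/n\}$.

**Problem (E).** Given $u_0\in H$ and $g\in L^{p'}(0,T;V^*)$, find $u\in L^p(0,T;V)\cap C([0,T];H)$ and $\chi\in L^1(Q;\mathbb R^N)$ such that

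$$u'+\chi=g-A(\cdot,u),\qquad u(0)=u_0,\qquad\chi\in\partial j(x,t,u)\ \text{a.e.},\qquad\chi\cdot u\in L^1(Q),$$

and, for all $t\in[0,T]$,

$$\tfrac12\|u(t)\|_H^2+\int_0^t\big[\langle A(s,u)-g,u\rangle+(\chi,u)\big]\,ds=\tfrac12\|u_0\|_H^2.\tag{1.4}$$

The truncation and its potential are constructed in Theorem 2.7. Theorem 3.1 gives the energy equality for every solution of (1.2), (1.3) with $(\chi\cdot u)^-\in L^1(Q)$. Theorem 3.2 solves (E) under (A), (H1) and (H2). Equation (1.1) is treated in Section 4.

## 2 Preliminaries and the Truncation Theorem

In this section $c$ and $C$ denote positive constants depending only on $m,n,N,p,\Omega$.

In case (D), let $\mathcal D=C_c^\infty(\Omega;\mathbb R^N)$, extend functions by zero, and let $U$ be an open ball containing $\Omega$. In case (N), let $\mathcal D=C^\infty(\overline\Omega;\mathbb R^N)$, extend functions by Stein's operator [18, Ch. VI], and let $U=\Omega$. In both cases $\mathcal D$ is dense in $V$, its elements extend to smooth functions with bounded derivatives of all orders, and

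$$|U\cap B(x,r)|\ge r^n/C_0\qquad(x\in U,\ 0<r\le1).\tag{2.1}$$

A function and its extension are denoted by the same letter.

Let $M$ be the centered maximal operator, let $q=(1+p)/2$, and put

$$Gu=\Big(M\Big[\Big(\sum_{d=0}^m|\nabla^du|\Big)^q\Big]\Big)^{1/q}.$$

Then $Mu\le Gu$, $|Gu-Gv|\le G(u-v)$ and $\|Gu\|_{L^p}\le C\|u\|_V$.

We write $P_r$ both for the Poisson kernel $\mathrm{const}\cdot r(r^2+|x|^2)^{-(n+1)/2}$ and for convolution with it. Recall that $P_rP_s=P_{r+s}$, that $|P_rf|\le Mf$, and that

$$P_s(x)\le2^nP_r(x)\quad(r/2\le s\le r),\qquad|\nabla^dP_r(x)|\le C(r+|x|)^{-d}P_r(x)\quad(d\le m).\tag{2.2}$$

Composition fails at points where $|u|$ is much smaller than on most of some surrounding ball. We switch the truncation off at such points by a process in which a mass $e$ spreads over increasing scales and is absorbed by vacancies $y$. The process preserves order and mass, which makes its adjoint bounded on $L^\infty$ uniformly in the number of scales. It was suggested by the divisible sandpile [12] and by the principle of Crandall and Tartar [5].

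Fix a smooth $h:\mathbb R\to[0,1]$ with $0\le h'\le1$, $h=0$ on $(-\infty,1]$ and $h=1$ on $[3,\infty)$. Fix an integer $L\ge1$ and let $r_k=2^{-k}$ for $0\le k\le L$, and $r_{L+1}=0$. No constant below depends on $L$.

Let $X=L^1\cap L^\infty(\mathbb R^n)$. Given $y,e\in X$ with $0\le y\le1$ and $e\ge0$, put $y_{L+1}=y$, $e_{L+1}=e$ and, for $k=L,\dots,0$,

$$E_k=P_{r_k-r_{k+1}}e_{k+1},\quad h_k=h(E_k),\quad y_k=(1-h_k)y_{k+1},\quad e_k=E_k-h_ky_{k+1}.\tag{2.3}$$

Define

$$\pi=\pi(y,e)=\prod_{k=0}^L(1-h_k),\qquad e^*=\max_{0\le k\le L}P_{r_k}e,\qquad C_1=2^n+3.$$

The function $\pi$ is smooth, and $y_0=\pi y$.

**Lemma 2.1.** *(a) We have $\pi=1$ on $\{e^*\le1\}$ and $\pi=0$ on $\{e^*\ge C_1\}$.*

*(b) Let $a$ be measurable with $0\le a\le\bar a$, where $\bar a>0$ is a constant. There are smooth functions $\zeta,\psi$, determined by $y,e,a$, such that $\varphi=a\pi+\zeta$ and $\psi$ take values in $[0,\bar a]$ and*

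$$\int a\,(\pi y)^{\boldsymbol\cdot}=\int\varphi\,\dot y-\int\psi\,\dot e.\tag{2.4}$$

*Here the dot is the derivative at $(y,e)$ along any $C^1$ curve in $X\times X$. Moreover,*

$$|\nabla^d\psi(x)|\le C\bar a\int\frac{y(x')}{|x-x'|^{n+d}}\,dx'\qquad(1\le d\le m).\tag{2.5}$$

*(c) Let $\rho>0$. If $P_{r_k}e(x)<1$ for all $k\le L$ with $r_k<\rho$, then*

$$|\nabla^d\pi(x)|\le C\rho^{-d},\qquad|\nabla^d\zeta(x)|\le C\bar a\rho^{-d}\qquad(0\le d\le m).$$

*Proof.* By (2.3),

$$E_k=P_{r_k}e-\sum_{k<\nu\le L}P_{r_k-r_\nu}(y_{\nu+1}-y_\nu).$$

The functions $y_{\nu+1}-y_\nu$ are nonnegative with sum at most one, and $r_k/2\le r_k-r_\nu\le r_k$. So (2.2) gives

$$P_{r_k}e-2^n\le E_k\le P_{r_k}e,\qquad|\nabla^dE_k|\le Cr_k^{-d}(P_{r_k}e+1).$$

The first pair of inequalities proves (a). Where $E_k\le3$ we have $P_{r_k}e\le C_1$, and elsewhere $h_k$ is locally constant. Hence

$$|\nabla^dh_k|\le Cr_k^{-d}\quad\text{in }\mathbb R^n.\tag{2.6}$$

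For (b), put $\omega_k=h'(E_k)y_{k+1}$, so that $0\le\omega_k\le y\le1$. Differentiation of (2.3) gives

$$\dot y_k=(1-h_k)\dot y_{k+1}-\omega_k\dot E_k,\qquad\dot e_k=(1-\omega_k)\dot E_k-h_k\dot y_{k+1}.$$

Define $\varphi_0=a$, $\psi_0=0$ and

$$\varphi_{k+1}=(1-h_k)\varphi_k+h_k\psi_k,\qquad\psi_{k+1}=P_{r_k-r_{k+1}}\big[(1-\omega_k)\psi_k+\omega_k\varphi_k\big].$$

All these functions take values in $[0,\bar a]$, and $\int(\varphi_k\dot y_k-\psi_k\dot e_k)$ is independent of $k$. This is (2.4) with $\varphi=\varphi_{L+1}$ and $\psi=\psi_{L+1}$. Solving the recursions, we find $\varphi=a\pi+\zeta$, where

$$\zeta=\sum_{k=0}^Lh_k\psi_k\prod_{k<\nu\le L}(1-h_\nu),\qquad\text{and}\qquad\psi=\sum_{k=0}^LP_{r_k}\big[\omega_k(\varphi_k-\psi_k)\big].$$

Since $\sum_k|\nabla^dP_{r_k}(z)|\le C\sum_kr_k(r_k+|z|)^{-n-1-d}\le C|z|^{-n-d}$, we obtain (2.5).

For (c), note that $|\nabla^d\psi_k|\le C\bar ar_k^{-d}$ for $k\le L$, because $r_{k-1}-r_k=r_k$. Both $\pi$ and $\zeta/\bar a$ are polynomials in the variables $h_k$ and $\psi_k/\bar a$. They are affine in each variable and map the unit cube into $[0,1]$. Their partial derivatives of order $d$ are therefore bounded on that cube by $2^d$.

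Near $x$ we have $h_k=0$ whenever $r_k<\rho$, so only the variables with $r_k\ge\rho$ occur. Now (c) follows from the chain rule, (2.6), and $\sum_{r_k\ge\rho}r_k^{-s}\le2\rho^{-s}$ for $s\ge1$. ∎

We write $\operatorname{av}_Bf$ for the mean of $f$ over $B$.

**Lemma 2.2.** *There is $C_2=C_2(n)$ with the following property. Let $0\le f\in X$ and $Z=\{f^*>1\}$. Then $|Z|\le C_2\|f\|_{L^1}$ and $M1_Z\le C_2Mf$. If $f^*(x)\le2^{-n-2}$, then*

$$\operatorname{av}_{B(x,\rho)}1_Z\le\tfrac12C_2\operatorname{av}_{B(x,2\rho)}f\qquad\forall\rho>0.\tag{2.7}$$

*Proof.* The first assertion is the weak type inequality for $M$. If $x'\in B(x,\rho)$ and $z\notin B(x,2\rho)$, then $P_r(x'-z)\le2^{n+1}P_r(x-z)$. So when $f^*(x)\le2^{-n-2}$, the part of $f$ outside $B(x,2\rho)$ contributes at most $1/2$ to $f^*(x')$. Thus $M(f1_{B(x,2\rho)})>1/2$ on $Z\cap B(x,\rho)$, and the weak type inequality gives (2.7).

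The bound for $M1_Z(x)$ follows from (2.7) if $Mf(x)\le2^{-n-2}$, and from $M1_Z\le1$ otherwise. ∎

We now fix the constants

$$\Lambda=\max\Big\{2^{n+2}C_1,\ C_2,\ \frac{2C_0C_1}{\min_{|x|\le1}P_1(x)}\Big\},\qquad K=(4\Lambda)^{2m}.$$

Choose a smooth $\tilde h$ with $0\le\tilde h'\le1/2$, $\tilde h(s)=s/2$ for $s\le1$ and $\tilde h(s)=1$ for $s\ge3$. For $\xi\in\mathbb R^N$ and $i\ge1$ put

$$\begin{aligned}a_0(\xi)&=1-\tilde h(|\xi|^2),&b_0(\xi)&=2\tilde h'(|\xi|^2),\\a_i(\xi)&=1-h(K^{-2i}|\xi|^2),&b_i(\xi)&=2K^{-2i}h'(K^{-2i}|\xi|^2).\end{aligned}$$

For all $i\ge0$ we have $\nabla a_i(\xi)=-b_i(\xi)\xi$, and $a_i=b_i=0$ when $|\xi|\ge2K^i$. For $i\ge1$ we have $a_i=1$ and $b_i=0$ when $|\xi|\le K^i$. In particular, the $b_i$ have disjoint supports.

Let $u\in\mathcal D$. For all $i\ge1$ with $K^i\ge\sup|u|$, set $y^i=1_U$ and $e^i=0$. Continue downwards to $i=0$ by

$$y^i=a_i(u)\,\pi^{i+1}y^{i+1},\qquad e^i=\Lambda(e^{i+1}+w^{i+1}),\tag{2.8}$$

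where $\pi^i=\pi(y^i,e^i)$ and $w^i=1_U-y^i$. Superscripts on these functions are indices, and (2.8) holds for every $i\ge0$. Our approximate potential is

$$S^L(u)=\int w^0\,dx.$$

Since $e^i\ge\Lambda e^{i+1}$, Lemma 2.1(a) shows that $\pi^i=0$ wherever $\pi^{i+1}<1$. Thus $\pi^i\pi^{i+1}=\pi^i$. Also $a_ia_{i+1}=a_i$, and downward induction gives

$$y^i=1_U\,a_i(u)\,\pi^{i+1}.\tag{2.9}$$

Put $D_i=U\cap\{|u|>K^i\}$ and $Z_i=\{(e^i)^*>1\}$.

**Lemma 2.3.** *Let $l\ge0$, and let $[\,\cdot\,]$ be a monotone, subadditive, positively homogeneous functional on nonnegative functions, with values in $[0,\infty]$. If $[1_{Z_{i+1}}]\le C_2[e^{i+1}]$ for all $i>l$, then*

$$[e^l]\le\sum_{i>l}(2\Lambda)^{i-l}[1_{D_i}].\tag{2.10}$$

*In particular, $Me^1\le Mu$ and*

$$0\le S^L(u)-\int_\Omega\tilde h(|u|^2)\le C_2\int_\Omega(|u|-1)^+.\tag{2.11}$$

*Proof.* By (2.9), $w^i\le1_{D_i}+1_{Z_{i+1}}$ for $i\ge1$. For $i>l$ it follows that

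$$[e^{i-1}]\le\Lambda[e^i]+\Lambda[1_{D_i}]+C_2\Lambda[e^{i+1}]\le2\Lambda\big([e^i]+[1_{D_i}]\big),$$

because $\Lambda e^{i+1}\le e^i$ and $C_2\le\Lambda$. As $e^i=0$ for large $i$, iteration gives (2.10).

By Lemma 2.2 we may take $l=1$ and either $[f]=Mf(x)$ or $[f]=\|f\|_{L^1}$. Since $1_{D_i}\le2K^{-i}1_U(|u|-1)^+$, we get $Me^1\le Mu$ and $\|e^1\|_{L^1}\le\int_\Omega(|u|-1)^+$. Finally, (2.9) gives $0\le w^0-1_U\tilde h(|u|^2)\le1_{Z_1}$, and (2.11) follows. ∎

**Lemma 2.4.** *For each $u\in\mathcal D$ there is a smooth function $\theta$ such that*

$$\frac d{d\tau}S^L(u+\tau v)\Big|_{\tau=0}=(\theta u,v)\qquad\forall v\in\mathcal D.$$

*It satisfies $0\le\theta\le1$, $|\theta u|\le2$, and $\theta=1$ on $\{Mu\le1\}$.*

*Proof.* Put $\alpha^0=1$ and $\gamma^0=0$. Inductively, let $\varphi^i,\zeta^i,\psi^i$ be given by Lemma 2.1(b) for the pair $(y^i,e^i)$ and the weight $a=\alpha^{i-1}a_{i-1}(u)$, and set

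$$\alpha^i=\varphi^i+\Lambda\gamma^{i-1},\qquad\gamma^i=\psi^i+\Lambda\gamma^{i-1}.$$

These functions are smooth and $0\le\alpha^i,\gamma^i\le(2\Lambda)^i$. For $l\ge1$,

$$\alpha^l=\alpha^{l-1}a_{l-1}(u)\pi^l+\zeta^l+\sum_{1\le i<l}\Lambda^{l-i}\psi^i.\tag{2.12}$$

The functions $y^i,e^i$ built from $u+\tau v$ are $C^1$ in $\tau$ with values in $X$. Let $J_i=\int(\gamma^i\dot e^i-\alpha^i\dot y^i)$, with derivatives taken at $\tau=0$. Then $J_0$ is the derivative we seek, and $J_i=0$ for large $i$. By (2.8) and (2.4),

$$J_i-J_{i+1}=\int\alpha^i\pi^{i+1}y^{i+1}b_i(u)\,u\cdot v.$$

By (2.9), $\pi^{i+1}y^{i+1}b_i(u)=1_U\pi^{i+1}b_i(u)$. The required formula therefore holds with

$$\theta=\sum_{i\ge0}\alpha^i\pi^{i+1}b_i(u).\tag{2.13}$$

At each point at most one term is nonzero. The term $i=0$ is at most one and is supported where $|u|\le2$. A term with $i\ge1$ is at most $2(2\Lambda)^iK^{-2i}$ and is supported where $|u|\le2K^i$. This gives both bounds.

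If $Mu(x)\le1$, then $|u(x)|\le1$, so $b_0(u(x))=1$. Also $Me^1(x)\le1$, so $\pi^1(x)=1$. Hence $\theta(x)=1$. ∎

The next lemma is the central estimate.

**Lemma 2.5.** *If $u\in\mathcal D$ and $\sup Gu\le2^{mL}$, then $|\nabla^d(\theta u)|\le C_*Gu$ a.e. in $\Omega$ for $0\le d\le m$. The constant $C_*$ is independent of $u$ and $L$.*

*Proof.* On $\{Gu\le1\}$ we have $\theta u=u$, so the derivatives of these functions agree a.e. there. It is thus enough to prove $|\nabla^d(\theta u)(x)|\le C(1+Gu(x))$ for each $x\in\Omega$.

We may assume that, for some $l\ge0$,

$$u(x)\in\operatorname{supp}b_l,\qquad(e^{l+1})^*(x)\le C_1,\tag{2.14}$$

since otherwise $\theta$ vanishes near $x$. Then $\theta=\alpha^l\pi^{l+1}b_l(u)$ near $x$. Put $\mu=K^l$, and let $r$ be the largest of $r_0,\dots,r_L$ with $r^mGu(x)\le\mu$. It exists by the assumption on $L$, and

$$r^{-m}\le1+2^mGu(x).\tag{2.15}$$

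*Step 1.* We show that

$$|\nabla^du(x)|\le C\mu r^{-d}\qquad(0\le d\le m).\tag{2.16}$$

For $d=m$ this follows from the choice of $r$. Let $\Pi$ be the Taylor polynomial of $u$ at $x$ of degree $m-1$. Taylor's formula and Minkowski's inequality give

$$\big(\operatorname{av}_{B(x,\rho)}|u-\Pi|^q\big)^{1/q}\le C\rho^mGu(x)\le C\mu(\rho/r)^m\qquad\forall\rho>0.\tag{2.17}$$

On $U\cap\{|u|\ge2K^2\mu\}$ we have $w^{l+2}=1$, hence $e^{l+1}\ge\Lambda$. Since $P_re^{l+1}(x)\le C_1$, the choice of $\Lambda$ shows that this set meets $B(x,r)$ in measure at most $r^n/(2C_0)$. By (2.1), $|u|\le2K^2\mu$ on a set $Y\subset B(x,r)$ with $|Y|\ge r^n/(2C_0)$. Then (2.17) gives $\operatorname{av}_Y|\Pi|\le C\mu$.

For such sets $Y$ and polynomials of degree less than $m$ one has $\sup_{B(x,r)}|\Pi|\le C\operatorname{av}_Y|\Pi|$. This follows by scaling and compactness, since a nonzero polynomial vanishes only on a null set. Thus (2.16) holds.

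*Step 2.* For all $\rho>0$ and $\tau\ge\mu/2$,

$$\operatorname{av}_{B(x,\rho)}1_{\{|u-u(x)|\ge\tau\}}\le C\min\Big\{1,\Big(\frac\mu\tau\Big(\frac\rho r\Big)^m\Big)^q\Big\}.\tag{2.18}$$

Indeed, if $\rho\le cr$ with $c$ small, then (2.16) gives $|\Pi-u(x)|\le\mu/4\le\tau/2$ on $B(x,\rho)$. We then apply Chebyshev's inequality and (2.17) to $u-\Pi$. If $\rho>cr$, then $|\Pi-u(x)|\le C\mu(\rho/r)^m$ on $B(x,\rho)$, and we apply Chebyshev's inequality to $u-u(x)$.

*Step 3.* We apply Lemma 2.3 to

$$[f]=\sup_{\rho>0}\,(r/\rho)^{1/2}\operatorname{av}_{B(x,\rho)}f.$$

Let $i>l$. By (2.14), $(e^{i+1})^*(x)\le C_1/\Lambda\le2^{-n-2}$. So (2.7) gives $[1_{Z_{i+1}}]\le C_2[e^{i+1}]$.

On $D_i$ we have $|u-u(x)|\ge K^i/2$. From (2.18) and $\min\{1,s^q\}\le s^{1/(2m)}$ we get

$$[1_{D_i}]\le CK^{(l-i)/(2m)}=C(4\Lambda)^{l-i}.$$

Thus $[e^l]\le C$ by (2.10). Consequently,

$$P_se^{l+1}(x)\le P_se^l(x)\le C\sum_{\nu\ge0}2^{-\nu}\operatorname{av}_{B(x,2^\nu s)}e^l\le C(s/r)^{1/2},$$

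which is less than one for $s<cr$. Lemma 2.1(c) now yields

$$|\nabla^d\pi^{l+1}(x)|\le Cr^{-d},\qquad\text{and, if }l\ge1,\qquad|\nabla^d\zeta^l(x)|\le C(2\Lambda)^lr^{-d}.\tag{2.19}$$

*Step 4.* We claim that

$$|\nabla^d\alpha^l(x)|\le C(2\Lambda)^lr^{-d}\qquad(0\le d\le m).\tag{2.20}$$

Only $l\ge1$ and $d\ge1$ need proof. In that case $|u(x)|\ge\mu$, so the first term of (2.12) vanishes near $x$. The second term is covered by (2.19).

For $1\le i<l$, the function $y^i$ vanishes unless $|u|\le2\mu/K$, and there $|u-u(x)|\ge\mu/2$. By (2.5) and (2.18),

$$|\nabla^d\psi^i(x)|\le C(2\Lambda)^i\sum_{\nu\in\mathbb Z}(2^\nu r)^{-d}\min\{1,2^{\nu mq}\}\le C(2\Lambda)^ir^{-d}.$$

The series converges because $0<d<mq$. Summation in (2.12) gives (2.20).

Finally, $b_l(u)u=\mu^{-1}\Phi(u/\mu)$, where $\Phi(\xi)$ is $2h'(|\xi|^2)\xi$ or $2\tilde h'(|\xi|^2)\xi$. By (2.16), its derivatives of order $d$ at $x$ are at most $C\mu^{-1}r^{-d}$. The Leibniz rule, (2.19) and (2.20) give

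$$|\nabla^d(\theta u)(x)|\le C(2\Lambda/K)^lr^{-d}\le Cr^{-m},$$

and (2.15) finishes the proof. ∎

For $u\in V$ and $\lambda>0$, let $\mathcal T_\lambda(u)$ be the convex set of all $z\in V$ such that, a.e. in $\Omega$,

$$\begin{gathered}z=\theta u\ \text{ for some measurable }0\le\theta\le1,\qquad|z|\le2\lambda,\\ z=u\ \text{ on }\{Gu<\lambda\},\qquad|\nabla^dz|\le C_*Gu\quad(0\le d\le m).\end{gathered}\tag{2.21}$$

The derivatives of $z-u$ vanish a.e. on $\{z=u\}$. Hence every $z\in\mathcal T_\lambda(u)$ satisfies

$$\|z\|_V\le C\|u\|_V,\qquad\|z-u\|_V\le C\|Gu\|_{L^p(\Omega\cap\{Gu\ge\lambda\})}.\tag{2.22}$$

**Lemma 2.6.** *If $u_k\to u$ in $V$ and $z_k\in\mathcal T_\lambda(u_k)$, then a subsequence of $z_k$ converges weakly in $V$ and a.e. to an element of $\mathcal T_\lambda(u)$.*

*Proof.* By (2.22) and Rellich's theorem we may assume that $z_k\rightharpoonup z$ in $V$, and that $z_k\to z$, $u_k\to u$ and $Gu_k\to Gu$ a.e. The first three conditions in (2.21) pass to the limit pointwise. For the last one, integrate over an arbitrary measurable set, and use weak lower semicontinuity and the convergence $Gu_k\to Gu$ in $L^p$. ∎

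A bounded function $z$ will be identified with the element $(z,\cdot)$ of $V^*$.

**Theorem 2.7.** *Assume (D) or (N). For every $\lambda>0$ there is a functional $S_\lambda:L^1(\Omega;\mathbb R^N)\to[0,\infty)$, Lipschitz with constant $2\lambda$, such that*

$$0\le S_\lambda(u)-\frac12\int_\Omega\min\{|u|,\lambda\}^2\le C\lambda\int_{\Omega\cap\{|u|>\lambda\}}|u|,\tag{2.23}$$

*and the Clarke gradient of its restriction to $V$ satisfies*

$$\emptyset\ne\partial S_\lambda(u)\subset\mathcal T_\lambda(u)\qquad\forall u\in V.$$

*Moreover, if $v\in C^1([0,T];V)$, then for a.e. $t$ there is $z\in\mathcal T_\lambda(v(t))$ with*

$$\frac d{dt}S_\lambda(v(t))=(z,v'(t)).\tag{2.24}$$

*Proof.* It suffices to treat $\lambda=1$ and then put $S_\lambda(u)=\lambda^2S_1(u/\lambda)$.

By Lemma 2.4, each $S^L$ extends to a $2$-Lipschitz functional on $L^1$, and $S^L(0)=0$. Since $L^1$ is separable, a subsequence converges pointwise as $L\to\infty$. Call the limit $S_1$. It satisfies (2.11), and hence (2.23).

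We claim that for all $u,v\in V$,

$$S_1(u+v)-S_1(u)=(z,v)\quad\text{for some }\tau\in[0,1]\text{ and }z\in\mathcal T_1(u+\tau v).\tag{2.25}$$

For $u,v\in\mathcal D$ and large $L$, this holds for $S^L$ by the mean value theorem and Lemmas 2.4 and 2.5. Lemma 2.6 allows us first to let $L\to\infty$, and then to pass from $\mathcal D$ to $V$.

Apply (2.25) to difference quotients and use Lemma 2.6 again. This gives (2.24) at every point where the Lipschitz function $S_1(v(\cdot))$ is differentiable. It also gives

$$S_1^0(u;v)\le\max\{(z,v):z\in\mathcal T_1(u)\}\qquad\forall u,v\in V.$$

By Lemma 2.6, the convex set $\mathcal T_1(u)$ is compact in $L^{p'}$, hence in $V^*$. The separation theorem shows that it contains the nonempty set $\partial S_1(u)$. ∎

**Corollary 2.8.** *In cases (D) and (N) the Truncation Hypothesis holds with $\kappa_k=0$. For these spaces it can therefore be omitted from the assumptions of [13, Theorem 3.5].*

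*Proof.* Take $\theta_ku\in\mathcal T_k(u)$, put $\varepsilon_k=1-\theta_k$, and use (2.22). ∎

## 3 Energy Equality and the Evolution Problem

We first prove the parabolic counterpart of the Brezis–Browder theorem [3]. It applies to every solution, however obtained.

**Theorem 3.1.** *Assume (D) or (N). Let $u,\chi,F$ satisfy (1.2) and (1.3), and let $(\chi\cdot u)^-\in L^1(Q)$. Then $\chi\cdot u\in L^1(Q)$, the function $u$ has a representative in $C([0,T];H)$, and*

$$\tfrac12\|u(t_2)\|_H^2-\tfrac12\|u(t_1)\|_H^2=\int_{t_1}^{t_2}\big[\langle F,u\rangle-(\chi,u)\big]\,dt\qquad(0\le t_1\le t_2\le T).\tag{3.1}$$

*Proof. Step 1.* Extend $u$ by even reflection, and $F$ and $\chi$ by odd reflection, across $t=0$ and $t=T$. This preserves (1.3), because $(u,v)\in W^{1,1}(0,T)$ for each test function $v$.

Mollification in time gives $u_k,F_k,\chi_k$, smooth in $t$, which converge to $u,F,\chi$ in $L^p(0,T;V)$, $L^{p'}(0,T;V^*)$ and $L^1(Q)$ respectively. The norms $\|u_k(t)\|_H$ are uniformly bounded, and

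$$(u_k'(t),z)=\langle F_k(t),z\rangle-(\chi_k(t),z)\qquad\forall t\in[0,T],\ z\in V\cap L^\infty.\tag{3.2}$$

Passing to a subsequence, we may assume that the three convergences hold for a.e. $t$, and that $\|u_k\|_V^p+\|F_k\|_{V^*}^{p'}+\|\chi_k\|_{L^1(\Omega)}$ has a majorant in $L^1(0,T)$.

*Step 2.* We prove continuity in $L^1$, in the manner known for second order equations (cf. Porretta [17]). For $v=u_k-u_l$, formulas (2.24), (3.2) and (2.22) give

$$\Big|\frac d{dt}S_1(v)\Big|\le C\|F_k-F_l\|_{V^*}\|v\|_V+2\|\chi_k-\chi_l\|_{L^1(\Omega)}.$$

Also $\int_0^TS_1(v)\,dt\le2\|v\|_{L^1(Q)}$. Hence $\sup_tS_1(u_k-u_l)\to0$ as $k,l\to\infty$. By (2.23) and the Cauchy–Schwarz inequality,

$$\|v\|_{L^1(\Omega)}\le(2S_1(v))^{1/2}\,\|1+|v|\|_{L^2(\Omega)}.$$

So $u_k$ converges in $C([0,T];L^1)$. Its limit is a representative of $u$ which is bounded, and therefore weakly continuous, in $H$.

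*Step 3.* Fix $\lambda$ and put $\phi_k(t)=S_\lambda(u_k(t))$. Then $\phi_k(t)\to S_\lambda(u(t))$ for every $t$. By (2.24) and (3.2), the derivatives $\phi_k'$ have a common integrable majorant. By Lemma 2.6, for a.e. $t$ every cluster point of $\phi_k'(t)$ has the form

$$\langle F(t),z\rangle-(\chi(t),z),\qquad z\in\mathcal T_\lambda(u(t)).\tag{3.3}$$

Let $\Omega_\lambda(t)=\Omega\cap\{Gu(t)\ge\lambda\}$, and let $Q_\lambda\subset Q$ be the set with these sections. The sets $Q_\lambda$ decrease to a null set, since $Gu\in L^p(Q)$. For $z$ as in (3.3), (2.22) gives

$$|\langle F(t),z-u(t)\rangle|\le\delta_\lambda(t):=C\|F(t)\|_{V^*}\|Gu(t)\|_{L^p(\Omega_\lambda(t))},$$

and $\delta_\lambda\to0$ in $L^1(0,T)$ as $\lambda\to\infty$. Since $z=\theta u(t)$, with $\theta$ scalar and $z=u(t)$ outside $\Omega_\lambda(t)$,

$$\chi\cdot z\ge1_{\Omega\setminus\Omega_\lambda(t)}(\chi\cdot u)^+-(\chi\cdot u)^-,\qquad|\chi\cdot(z-u)|\le1_{\Omega_\lambda(t)}|\chi\cdot u|.\tag{3.4}$$

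Fatou's lemma and the first inequality in (3.4) yield

$$S_\lambda(u(T))+\iint_{Q\setminus Q_\lambda}(\chi\cdot u)^+\le S_\lambda(u(0))+\int_0^T\big[\langle F,u\rangle+\delta_\lambda\big]dt+\iint_Q(\chi\cdot u)^-.$$

By (2.23), $S_\lambda(v)\to\frac12\|v\|_H^2$ for every $v\in H$. Letting $\lambda\to\infty$, we obtain $\chi\cdot u\in L^1(Q)$.

Fatou's lemma and the second inequality in (3.4) now give

$$\Big|S_\lambda(u(t_2))-S_\lambda(u(t_1))-\int_{t_1}^{t_2}\big[\langle F,u\rangle-(\chi,u)\big]dt\Big|\le\int_0^T\delta_\lambda\,dt+\iint_{Q_\lambda}|\chi\cdot u|.$$

The limit $\lambda\to\infty$ is (3.1). In particular $\|u(\cdot)\|_H$ is continuous. Together with weak continuity, this gives $u\in C([0,T];H)$. ∎

We turn to the existence theorem.

**Theorem 3.2.** *Assume (D) or (N), and let $A$ and $j$ be as in Section 1, satisfying (A), (H1) and (H2). Then Problem (E) has a solution for every $u_0\in H$ and $g\in L^{p'}(0,T;V^*)$.*

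*Proof.* We use Galerkin approximations in $V\cap L^\infty$, obtain weak compactness of the lower order terms as in [13], and identify the limit by means of Theorem 3.1. Constants may now depend on the data, but not on $k$.

*Step 1.* Choose $v_1,v_2,\dots\in V\cap L^\infty$ containing a $V$-dense subset of each set $\{v\in V:\|v\|_\infty\le R\}$, $R\in\mathbb N$. Every $v\in V\cap L^\infty$ is then the limit, in $V$ and a.e., of a uniformly bounded sequence of the $v_i$. In particular the $v_i$ are dense in $H$. Let $V_k=\operatorname{span}\{v_1,\dots,v_k\}$, and choose $0<\epsilon_k\le1/k$ so small that

$$\epsilon_k(1+\|v\|_\infty)^\sigma\le1\qquad\text{for }v\in V_k,\ \|v\|_H\le k.\tag{3.5}$$

Let $f_k(x,t,\cdot)$ be the gradient of the mollification of $j(x,t,\cdot)$ with radius $\epsilon_k$. Thus $f_k(\xi)$ is an average of gradients $\nabla j(\xi')$ with $|\xi'-\xi|\le\epsilon_k$. Write

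$$\eta-\xi=(\eta+\xi'-\xi)-\xi',\qquad-\xi=(1-\epsilon_k)(-\xi')+\epsilon_k\Big(\frac{\xi'-\xi}{\epsilon_k}-\xi'\Big).$$

Then (H1) and (H2) give

$$f_k(\xi)\cdot(\eta-\xi)\le\beta_{R+1}+c_{R+1}(1+|\xi|)^\sigma\qquad(|\eta|\le R),\tag{3.6}$$

$$-f_k(\xi)\cdot\xi\le\beta_0+\beta_1+c_0(1+|\xi|)^2+c_1\epsilon_k(1+|\xi|)^\sigma.\tag{3.7}$$

Taking for $\eta-\xi$ any unit vector in (3.6), we see that $f_k$ has an integrable bound on each bounded set of $\xi$. Also $A(t,\cdot)$ is demicontinuous, being bounded and pseudo-monotone. Carathéodory's theorem therefore gives a local solution $u_k(t)\in V_k$ of

$$(u_k',v)+\langle A(t,u_k)-g,v\rangle+(\chi_k,v)=0\quad\forall v\in V_k,\qquad\chi_k=f_k(x,t,u_k),\tag{3.8}$$

where $u_k(0)$ is the $H$-projection of $u_0$ on $V_k$.

Take $v=u_k$. Use (A), (3.5), (3.7) and the inequality $\|v\|_V\le C(\|\nabla^mv\|_{L^p}+\|v\|_H)$. Gronwall's lemma gives $\|u_k(t)\|_H\le C$ as long as $\|u_k\|_H\le k$. For large $k$ the solution thus exists on $[0,T]$, and the same estimate gives

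$$\|u_k\|_{L^\infty(0,T;H)}+\|u_k\|_{L^p(0,T;V)}+\|A(\cdot,u_k)\|_{L^{p'}(0,T;V^*)}+\|\chi_k\cdot u_k\|_{L^1(Q)}\le C.\tag{3.9}$$

By the Gagliardo–Nirenberg inequality, $u_k$ is bounded in $L^{p(n+2m)/n}(Q)$ as well as in $L^2(Q)$. So the functions $|u_k|^\sigma$ are equi-integrable.

*Step 2.* Maximizing over $\eta$ in (3.6), we find

$$R|\chi_k|\le|\chi_k\cdot u_k|+\beta_{R+1}+c_{R+1}(1+|u_k|)^\sigma.$$

Since $R$ is arbitrary, the $\chi_k$ are equi-integrable. Along a subsequence,

$$u_k\rightharpoonup u\ \text{in }L^p(0,T;V),\qquad A(\cdot,u_k)\rightharpoonup\Xi\ \text{in }L^{p'}(0,T;V^*),\qquad\chi_k\rightharpoonup\chi\ \text{in }L^1(Q).$$

Integrating (3.8), we get for every $t$ and $i$

$$\lim_k(u_k(t),v_i)=(u_0,v_i)+\int_0^t\big[\langle g-\Xi,v_i\rangle-(\chi,v_i)\big]ds.$$

Hence $u$ has a representative, weakly continuous in $H$, such that $u(0)=u_0$ and $u_k(t)\rightharpoonup u(t)$ in $H$ for every $t$. By the choice of the $v_i$, equation (1.3) holds with $F=g-\Xi$.

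The imbedding $V\subset L^1$ is compact. So for each $\delta>0$ there is $l$ with

$$\|v\|_{L^1}\le\delta\|v\|_V+l\sum_{i\le l}|(v,v_i)|\qquad\forall v\in V.$$

Applied to $u_k(t)-u(t)$, this shows that $u_k\to u$ in $L^1(Q)$. We may assume convergence a.e.

*Step 3.* By upper semicontinuity of $j^0$, at a.e. point of $Q$ we have $\limsup\chi_k\cdot\eta\le j^0(x,t,u;\eta)$ for all $\eta$. By Mazur's lemma, suitable convex combinations of the tails of $\{\chi_k\}$ converge a.e. to $\chi$. Thus $\chi\in\partial j(x,t,u)$ a.e.

Now (H1) gives $(\chi\cdot u)^-\in L^1(Q)$, and Theorem 3.1 applies. We conclude that $u\in C([0,T];H)$, that $\chi\cdot u\in L^1(Q)$, and that (3.1) holds with $F=g-\Xi$.

*Step 4.* By Egorov's theorem there are sets $Q'\subset Q$, with complements of arbitrarily small measure, on which $u$ is bounded and $u_k\to u$ uniformly. On such a set $\iint_{Q'}\chi_k\cdot u_k\to\iint_{Q'}\chi\cdot u$. The functions $(\chi_k\cdot u_k)^-$ are equi-integrable, by (3.6) with $\eta=0$. Therefore

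$$\liminf\iint_Q\chi_k\cdot u_k\ge\iint_Q\chi\cdot u.$$

We also have $u_k(0)\to u_0$ and $u_k(T)\rightharpoonup u(T)$ in $H$. Comparing (3.8), tested with $u_k$, with (3.1), we obtain

$$\limsup\int_0^Td_k\,dt\le0,\qquad d_k(t):=\langle A(t,u_k),u_k-u\rangle.\tag{3.10}$$

*Step 5.* It remains to show that $\Xi=A(\cdot,u)$. Here we follow a known argument [8, 9, 11]. By (A) and (3.9), there is $\omega\in L^1(0,T)$ with

$$d_k(t)\ge c\|u_k(t)\|_V^p-\omega(t).$$

For a.e. $t$, any subsequence along which $d_k(t)$ is bounded above has $u_k(t)$ bounded in $V$, and so $u_k(t)\rightharpoonup u(t)$ in $V$. Pseudo-monotonicity then forces $\liminf d_k(t)\ge0$.

By dominated convergence, $d_k^-\to0$ in $L^1(0,T)$. With (3.10) this gives $d_k\to0$ in $L^1(0,T)$, and a.e. along a subsequence. A second use of pseudo-monotonicity yields $A(t,u_k(t))\rightharpoonup A(t,u(t))$ for a.e. $t$. In view of (3.9), $\Xi=A(\cdot,u)$. ∎

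The solution satisfies the hemivariational inequality associated with (E). Indeed, let $v\in C^1([0,T];V\cap L^\infty)$. Theorem 3.1, applied to $u-v$ and $\chi+v'$, gives

$$\int_0^T\big[(v',v-u)+\langle A(t,u)-g,v-u\rangle\big]dt+\iint_Qj^0(x,t,u;v-u)\ge\tfrac12\|v-u\|_H^2\Big|_{t=0}^{t=T}.$$

The last integrand is integrable, because it lies between $\chi\cdot(v-u)$ and the bound in (H2).

## 4 Final Remarks

For a single equation, (H2) follows from the sign condition. We thus obtain the parabolic analogue, for every order, of Webb's theorem [19] on bounded sets.

**Theorem 4.1.** *Assume (D) or (N) with $N=1$, and let $A$ be as in Section 1. Let $f:Q\times\mathbb R\to\mathbb R$ be a Carathéodory function such that, for some $0\le\beta\in L^1(Q)$,*

$$f(x,t,\xi)\,\xi\ge-\beta(x,t),\qquad\bar f_R:=\sup_{|\xi|\le R}|f(\cdot,\cdot,\xi)|\in L^1(Q)\quad\forall R>0.$$

*Then for all $u_0\in H$ and $g\in L^{p'}(0,T;V^*)$ the problem*

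$$u'+A(t,u)+f(x,t,u)=g,\qquad u(0)=u_0,$$

*has a solution $u\in L^p(0,T;V)\cap C([0,T];H)$. The functions $\chi=f(x,t,u)$ and $\chi u$ are integrable, and (1.4) holds.*

*Proof.* Put $j(x,t,\xi)=\int_0^\xi f(x,t,s)\,ds$. Then (H1) holds. Let $|\eta|\le R$. If $|\xi|\le R$, then $f(\xi)(\eta-\xi)\le2R\bar f_R$. If $|\xi|>R$, then $f(\xi)(\eta-\xi)=-f(\xi)\xi\,(1-\eta/\xi)\le2\beta$. So (H2) holds, and Theorem 3.2 applies. ∎

Theorem 3.1 can also be applied to the difference of two solutions.

**Theorem 4.2.** *Assume (D) or (N), and let $A$ be as in Section 1. Suppose that for some $c\ge0$,*

$$\langle A(t,v)-A(t,w),v-w\rangle\ge-c\|v-w\|_H^2,\qquad(\eta_1-\eta_2)\cdot(\xi_1-\xi_2)\ge-c|\xi_1-\xi_2|^2$$

*for all $v,w\in V\cap H$ and $\eta_i\in\partial j(x,t,\xi_i)$. Let $(u_i,\chi_i)$, $i=1,2$, belong to the class (1.2) and satisfy $u_i'+\chi_i=g-A(\cdot,u_i)$ and $\chi_i\in\partial j(x,t,u_i)$, with the same $g\in L^{p'}(0,T;V^*)$. Then $u_1-u_2\in C([0,T];H)$ and*

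$$\|(u_1-u_2)(t)\|_H\le e^{2ct}\|(u_1-u_2)(0)\|_H.$$

*Proof.* The product $(\chi_1-\chi_2)\cdot(u_1-u_2)$ is bounded below by the integrable function $-c|u_1-u_2|^2$. Apply Theorem 3.1 to $u_1-u_2$, and then Gronwall's lemma. ∎

In case (D) these results cover solutions in the sense of distributions, because (1.3) for $v\in C_c^\infty(\Omega;\mathbb R^N)$ implies (1.3) for all $v\in V\cap L^\infty$. To see this, note first that mollification gives (1.3) for bounded elements of $V$ with compact support. Given $v\in V\cap L^\infty$, choose $v_k\in\mathcal D$ converging to $v$ in $V$, and test with $z_k\in\mathcal T_\lambda(v_k)$. Lemma 2.6 gives (1.3) for some $z\in\mathcal T_\lambda(v)$. Then let $\lambda\to\infty$, using (2.22) and $|z|\le|v|$.

Theorem 3.1 does not use parabolicity. For example, let $u\in L^2(0,T;W_0^{m,2})\cap L^\infty(0,T;L^2)$ be a complex-valued distributional solution of $iu_t=(-\Delta)^mu+Wu$, where $W$ is real and measurable and $Wu\in L^1(Q)$. Identifying $\mathbb C$ with $\mathbb R^2$ and taking $\chi=iWu$, we have $\chi\cdot u=0$. Hence $\|u(t)\|_{L^2}$ is constant.

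We close with a comparison with earlier work. The Truncation Hypothesis for $H^1(\Omega;\mathbb R^N)$ was established by Naniewicz [14]. For higher order spaces, the hypothesis alone can also be approached by applying Hedberg's method [1, 7] to a common majorant of the components. Step 1 of Lemma 2.5 is a variant of the pointwise interpolation inequalities used in that method. The new feature of Theorem 2.7 is the potential $S_\lambda$, on which all the evolution results depend.

For $m=1$, Theorem 4.1 is essentially the theorem of Landes and Mustonen [11]. For $m\ge2$ it removes the comparison with a monotone function required in [2]. Higher order equations are also the subject of Landes [10], whose precise hypotheses we have not been able to check. To our knowledge, Theorems 2.7, 3.1 and 3.2 are new for $m\ge2$ and $mp\le n$. We make no claim for $p=1$ or for spaces defined by differential constraints, such as spaces of divergence-free fields.
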